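# Feature-Based Belief Aggregation When the Features Determine Only the Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the feature-based belief aggregation method of Li, Hammar, and Bertsekas for discounted partially observable Markov decision problems (POMDP). Its basic error bound requires the feature belief to nearly determine the optimal cost. We ask whether it is enough for the feature belief to nearly determine an optimal policy. Let $\delta$ be the worst-case loss of the best controller that is told the initial feature belief instead of the initial belief. For $k$ feature states and discount factor $\alpha$, we show that the optimal cost is a linear function of the belief plus a function of the feature belief, up to an error $O\big(\sqrt{\delta\log k/(1-\alpha)}\big)$. Consequently, aggregation with an explicit linear bias has error $O\big(\sqrt{\delta\log k}\,(1-\alpha)^{-3/2}\big)$ as the grid is refined, regardless of the number of unobservable states. We prove that this order is tight in all three parameters, even when the linear bias and the disaggregation probabilities are chosen optimally. Finally, we give methods for computing the bias.

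## 1 Introduction

We study a POMDP with unobservable states $X=\{1,\dots,n\}$, finite control and observation spaces $U$ and $Z$, transition probabilities $p_{ij}(u)$, and observation probabilities $p(z\mid j,u)$. The stage costs $g(i,u,j)$ lie in $[0,1]$ and are discounted by $\alpha\in(0,1)$. Throughout, we write
$$M=\frac1{1-\alpha}.$$

Let $B$ be the set of beliefs, i.e., distributions over $X$, and let $e_i$ be the belief concentrated at $i$. For a belief $b$ and a control $u$, we denote the expected stage cost by $\hat g(b,u)$, the probability of observing $z$ by $\hat p(z\mid b,u)$, and the updated belief by $F(b,u,z)$. The Bellman operator
$$(TJ)(b)=\min_{u\in U}\Big[\hat g(b,u)+\alpha\sum_{z\in Z}\hat p(z\mid b,u)J\big(F(b,u,z)\big)\Big]$$
is a contraction of modulus $\alpha$ in the supremum norm $\|\cdot\|$. Its fixed point is the optimal cost function $J^*$; see [Ber12].

Li, Hammar, and Bertsekas [LHB25] approximate $J^*$ by mapping the unobservable states to $k$ feature states and discretizing the beliefs over the latter. Extending a result of Tsitsiklis and Van Roy [TV96], they bound the error by $\epsilon/(1-\alpha)$; see also [LB26]. However fine the discretization, $\epsilon$ is at least the variation of $J^*$ among beliefs that have the same feature belief. Thus the bound is useful only when the features nearly determine the *optimal cost*. Value-directed compression [PB02] and approximate information states [SSSM22] likewise require the compressed belief to predict costs.

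Features, however, are usually chosen because they are thought to contain what is needed to *act* well. This is a weaker property, since a state variable can affect the cost without affecting any decision. For fully observed problems, abstractions that preserve only optimal actions are known to be unsafe for planning [LWL06]. The biased aggregation of [Ber19] and [LHB25, Section 5] offers a possible remedy: it replaces $J^*$ in the bound by $J^*-V$, for a given bias function $V$. But the existing guidance is to choose $V$ close to $J^*$, and the existing bounds do not say when a simple $V$ will do.

In this paper, we show that *whenever the features suffice for acting well, a bias that is linear in the belief suffices for aggregation*. Such a bias consists of one number per unobservable state, and amounts to potential-based shaping of the stage costs [NHR99]. We measure the features by their *regret* $\delta$. This is the worst-case loss of the best controller that is told only the initial feature belief, but has unlimited memory and computation afterwards. We assume nothing about the dynamics. In particular, we derive an additive decomposition of the cost, whereas work on exogenous state variables starts from one [DTC18].

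Our results are as follows.

- (i) We prove that $J^*$ is within $14\sqrt{\delta M\log_2(8k)}$ of an explicit linear function plus a function of the feature belief. It follows that some linear bias makes aggregation converge to $J^*$ under grid refinement if and only if $\delta=0$.
- (ii) We determine the worst-case error of aggregation with a fine grid, the best linear bias, and the best disaggregation probabilities. For $k\ge5$, it is
$$\min\bigg\{\frac1{1-\alpha},\ \frac{\sqrt{\delta\log k}}{(1-\alpha)^{3/2}}\bigg\}$$
up to absolute constant factors.
- (iii) We show how to compute a bias of this quality. With partition features and deterministic transitions, the optimal cost of the fully observed problem suffices.

Result (i) says that a Lipschitz concave function that is nearly affine on each of a family of parallel slices has nearly the same slope on all of them. The exact statement for functions that are affine along entire lines is classical [Roc70, Section 8]. Logarithmic dependence on dimension, and the use of entropy to prove it necessary, are familiar from the theory of approximately convex functions [DHR99]. We borrow that use of entropy for our lower bounds, but we are not aware of an earlier form of (i).

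We will return several times to the following example.

**Example 1.1 (Search with Maintenance).** Take any POMDP with states $x$ and stage costs $g_0\in[0,1]$, such as a rescaled version of the treasure hunting problem in [LHB25]. Add an unobserved bit $s$ that indicates whether the equipment is worn. At each stage we also choose the next value $\sigma$ of this bit, by servicing the equipment ($\sigma=0$) or not ($\sigma=1$). The transitions of $x$ and the observations are unchanged, and the stage cost is
$$\tfrac12g_0+\tfrac16(1-\sigma)+\tfrac13s.$$
For $\alpha>1/2$, it is always optimal to service the equipment. The bit $s$ is irrelevant to every decision, so it is natural to take $x$ as the feature state.

Section 2 reviews the aggregation method and defines the regret. Section 3 establishes the upper bounds, and Section 4 shows that they are tight. Section 5 deals with computation.

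## 2 Biased Aggregation and the Regret of Features

In this section, we state the method of [LHB25] in the form that we need. We then introduce our measure of feature quality.

### 2.1 The Biased Aggregate Problem

Let $\mathcal F$ be a set of $k$ feature states, and let $Q$ be the set of distributions over $\mathcal F$. The method uses the following data.

- (a) Disjoint sets $I_x\subset X$, $x\in\mathcal F$, and for each $x$ a disaggregation distribution $d_x=\{d_{xi}\}$ supported on $I_x$.
- (b) For each state $j$, an aggregation distribution $\{\phi_{jy}\}$ over $\mathcal F$, with $\phi_{jy}=1$ for $j\in I_y$.
- (c) A set $\tilde Q\subset Q$ of $m$ representative feature beliefs, and for each $q\in Q$ a distribution $\{\psi_{q\tilde q}\}$ over $\tilde Q$, with $\psi_{\tilde q\tilde q}=1$.

When the sets $I_x$ cover $X$, we speak of *partition features*. Define linear maps $D$ and $\Phi$ by
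$$(Dq)(i)=\sum_xq(x)d_{xi},\qquad(\Phi b)(y)=\sum_jb(j)\phi_{jy}.$$
Conditions (a) and (b) give $\Phi Dq=q$. We call $B_q=\{b\in B\mid\Phi b=q\}$ the *fiber* of $q$, and we call
$$\gamma=\sup\big\{\tfrac12\|q-\tilde q\|_1\ \big|\ \psi_{q\tilde q}>0\big\}$$
the *mesh*. The uniform nearest-neighbor grid of resolution $\rho$ in [LHB25] has $\gamma\le k/(2\rho)$.

For $r\in\Re^m$, let
$$W_r(b)=\sum_{\tilde q\in\tilde Q}\psi_{(\Phi b)\tilde q}\,r_{\tilde q}.$$
Given a bounded bias function $V$, the method computes the unique solution $r^*$ of
$$r_{\tilde q}=\big(T(V+W_r)\big)(D\tilde q)-V(D\tilde q),\qquad\tilde q\in\tilde Q,\tag{1}$$
and returns $\tilde J_V=V+W_{r^*}$. Standard aggregation is the case $V=0$. The bias is *linear* if $V(b)=v\cdot b$ for some $v\in\Re^n$, in which case we write $\tilde J_v$.

We will use the following variant of the known error bound [LHB25, Props. 5 and 7].

**Proposition 1.** *Let $W=J^*-V$. Then*
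$$\|\tilde J_V-J^*\|\le M\sup_{b\in B}\Big|W(b)-\sum_{\tilde q}\psi_{(\Phi b)\tilde q}W(D\tilde q)\Big|.$$

*Proof.* By Eq. (1), $r^*_{\tilde q}-W(D\tilde q)=(T\tilde J_V-TJ^*)(D\tilde q)$, which is at most $\alpha\|\tilde J_V-J^*\|$ in absolute value. Since $\tilde J_V-J^*=W_{r^*}-W$, the norm $\|\tilde J_V-J^*\|$ is at most $\alpha\|\tilde J_V-J^*\|$ plus the displayed supremum. ∎

### 2.2 The Regret of the Features

A *plan* is a rule that selects each control from the preceding controls and observations, or a random choice among finitely many such rules. Its *cost vector* lists its expected discounted costs from the $n$ initial states. The set $\mathcal A$ of cost vectors is a convex subset of $[0,M]^n$. It is compact, because discounting makes the cost vector continuous on the compact product space of deterministic rules. We have the standard representation
$$J^*(b)=\min_{a\in\mathcal A}a\cdot b.$$
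In particular, $J^*$ is concave and
$$|J^*(b)-J^*(b')|\le\tfrac12M\|b-b'\|_1.\tag{2}$$

We define the *regret* of the features as
$$\delta=\sup_{q\in Q}\ \min_{a\in\mathcal A}\ \max_{b\in B_q}\big[a\cdot b-J^*(b)\big].\tag{3}$$
Thus $\delta=0$ means that the beliefs in each fiber share an optimal plan. Note that the definition concerns entire plans, and not only their first controls.

For a finite mixture of beliefs $b_t$ with probabilities $\lambda_t$, we define the *gap* of a function $J$ as
$$J\Big(\sum_t\lambda_tb_t\Big)-\sum_t\lambda_tJ(b_t).$$
Affine functions have zero gap, and the gaps of $J$ and $J'$ differ by at most $2\|J-J'\|$. Part (a) below is the usual duality between regret and the value of information.

**Proposition 2.**

- *(a) The regret $\delta$ is the supremum of the gaps of $J^*$ over mixtures of beliefs from a single fiber.*
- *(b) Every function of the form $J(b)=v\cdot b+f(\Phi b)$, and in particular every $\tilde J_v$, satisfies $\|J-J^*\|\ge\delta/2$.*

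*Proof.* Let $\{b_t\}$ be any finite subset of the polytope $B_q$ that contains its extreme points. The function $a\cdot b-J^*(b)$ is convex in $b$, so its maximum over $B_q$ is attained in this subset. By the minimax theorem,
$$\min_{a\in\mathcal A}\max_\lambda\sum_t\lambda_t\big[a\cdot b_t-J^*(b_t)\big]=\max_\lambda\Big[J^*\Big(\sum_t\lambda_tb_t\Big)-\sum_t\lambda_tJ^*(b_t)\Big].$$
This proves (a). Part (b) follows because $J$ is affine on each fiber. ∎

By part (a), $\delta$ is at most the variation of $J^*$ within fibers, and hence at most the scalar $\epsilon$ of [LHB25]. It can be zero while standard aggregation fails.

**Example 2.1.** In Example 1.1, every cost vector satisfies $a(x,s)=a(x,0)+s/3$, so $\delta=0$. With $V=0$, the approximation depends only on the feature belief, whose evolution does not depend on $\sigma$. One-step lookahead therefore always selects $\sigma=1$. It loses at least $(2\alpha-1)M/6$, for every grid and all disaggregation probabilities.

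## 3 The Approximation Error with a Linear Bias

In this section, we prove a converse of Prop. 2(b). Our bounds are expressed through
$$S=\sqrt{\delta M\log_2(8k)}.$$
Since $\delta\le M$, we have $\sqrt3\,\delta\le S$.

For each $q$, fix a cost vector that attains the minimum in Eq. (3). We denote by $a_b$ the vector chosen for $q=\Phi b$. Whenever $\Phi b'=\Phi b$, we have $0\le a_b\cdot b'-J^*(b')\le\delta$, and consequently
$$(a_b-a)\cdot b'\le\delta,\qquad\text{for all }a\in\mathcal A,\tag{4}$$
$$\big|J^*(b)-J^*(b')-a_b\cdot(b-b')\big|\le\delta.\tag{5}$$
By Eq. (5), each fiber has a good linear bias of its own. The difficulty is to find one that serves all fibers.

### 3.1 Comparing the Cost Vectors of Different Fibers

We say that $h\in\Re^n$ is *admissible at* $b$ if $\Phi h=0$ and $|h|\le b$ componentwise. The components of such an $h$ sum to zero, so $b+h$ and $b-h$ belong to the same fiber as $b$. We first compare two beliefs that share an admissible direction.

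**Proposition 3.** *Let $h$ be admissible at both $b$ and $b'$. For every integer $N\ge1$,*
$$(a_b-a_{b'})\cdot h\le\frac1{2N}(a_b-a_{b'})\cdot(b'-b)+N\delta.$$

*Proof.* Let $b_i=b+(i/N)(b'-b)$ and $\Delta_i=a_{b_{i-1}}-a_{b_i}$. The vector $h$ is admissible at every $b_i$, so Eq. (4) gives
$$\Delta_i\cdot(b_{i-1}+h)\le\delta,\qquad-\Delta_i\cdot(b_i-h)\le\delta.$$
Adding these yields $2\Delta_i\cdot h\le\Delta_i\cdot(b'-b)/N+2\delta$. The result follows by summing over $i=1,\dots,N$. ∎

We next compare a mixture with its components. A direction that is admissible at a component may have to be scaled down by that component's probability to be admissible at the mixture. Applying Prop. 3 to each component separately would therefore give a bound that grows polynomially with $k$.

Instead, we reveal a random component one bit at a time, as in the interval algorithm [HH97], and follow the resulting posterior with a lag. The first terms on the right in Prop. 3 then telescope, much as in follow-the-leader arguments [KV05].

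**Proposition 4.** *Let $\bar b=\sum_t\lambda_tb_t$ be a finite mixture of arbitrary beliefs, and let $h_t$ be admissible at $b_t$ for each $t$. Then*
$$\sum_t\lambda_t\big|(a_{\bar b}-a_{b_t})\cdot h_t\big|\le6S.\tag{6}$$

*Proof.* By changing the signs of the $h_t$, we may drop the absolute values. Consider the polytope of weights $\lambda'\ge0$ with $\sum_t\lambda'_t\Phi b_t=\Phi\bar b$. These weights sum to one, and they all produce the same vector $a_{\bar b}$. The left side of Eq. (6) is thus linear on the polytope, whose extreme points have at most $k$ nonzero components. Hence we may assume that the mixture has at most $k$ components.

Divide $[0,1)$ into consecutive half-open intervals of lengths $\lambda_t$. Let $\omega$ be uniform on $[0,1)$, and let $t$ now denote the random index of the interval containing $\omega$. Let $\tau$ be the first $\ell\ge0$ such that the dyadic interval of length $2^{-\ell}$ containing $\omega$ lies inside interval $t$. Fewer than $k$ dyadic intervals of a given length have a division point in their interior. Therefore,
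$$E\{\tau\}\le\sum_{\ell\ge0}\min\{1,k2^{-\ell}\}\le\log_2k+2.\tag{7}$$
Indeed, the sum equals $\log_2k+y+2^{1-y}$ with $y=\lceil\log_2k\rceil-\log_2k\in[0,1)$.

Let $\bar b_\ell$ and $\bar h_\ell$ be the conditional expectations of $b_t$ and $h_t$ given the first $\ell$ binary digits of $\omega$. Then $\bar h_\ell$ is admissible at $\bar b_\ell$, and
$$\bar b_0=\bar b,\qquad\bar b_\ell\le2\bar b_{\ell-1},\qquad\bar b_\tau=b_t.$$
Define the lagging beliefs
$$\hat b_0=\bar b,\qquad\hat b_\ell=\tfrac12(\hat b_{\ell-1}+\bar b_\ell).$$
If $\hat b_{\ell-1}\ge\frac23\bar b_{\ell-1}$, then
$$\hat b_{\ell-1}\ge\tfrac13\bar b_\ell,\qquad\hat b_\ell\ge\tfrac23\bar b_\ell.\tag{8}$$
By induction, Eq. (8) holds for all $\ell\ge1$. Hence $\bar h_\ell/3$ is admissible at both $\hat b_{\ell-1}$ and $\hat b_\ell$.

Put $\Delta_\ell=a_{\hat b_{\ell-1}}-a_{\hat b_\ell}$. We have $\hat b_\ell-\hat b_{\ell-1}=\bar b_\ell-\hat b_\ell$, and Eq. (4) gives $-\Delta_\ell\cdot\hat b_\ell\le\delta$. Thus Prop. 3 yields
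$$\Delta_\ell\cdot\bar h_\ell\le\frac3{2N}\,\Delta_\ell\cdot\bar b_\ell+3\delta\Big(N+\frac1{2N}\Big).$$
Multiply by the indicator of $\{\tau\ge\ell\}$ and take expectations. The indicator and $\Delta_\ell$ are determined by the first $\ell$ digits, so we may replace $\bar h_\ell$ and $\bar b_\ell$ by $h_t$ and $b_t$. We then sum over $\ell\ge1$, which is justified because the terms are bounded and $E\{\tau\}<\infty$. Both sides telescope, and we obtain
$$E\big\{(a_{\bar b}-a_{\hat b_\tau})\cdot h_t\big\}\le\frac3{2N}E\big\{(a_{\bar b}-a_{\hat b_\tau})\cdot b_t\big\}+3\delta\Big(N+\frac1{2N}\Big)E\{\tau\}.\tag{9}$$
The first expectation on the right is at most $M$.

It remains to pass from $\hat b_\tau$ to $b_t$. Since $\hat b_\tau\ge\frac23b_t$, the vector $\frac23h_t$ is admissible at both beliefs, and $\|b_t-\hat b_\tau\|_1\le\frac23$. By Prop. 3,
$$(a_{\hat b_\tau}-a_{b_t})\cdot h_t\le\frac M{2N}+\frac32N\delta.\tag{10}$$
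Combining Eqs. (7), (9), and (10), we find that the left side of Eq. (6) is at most
$$\frac{2M}N+3\delta\Big(N+\frac1{2N}\Big)\log_2(8k).\tag{11}$$

If $\delta=0$, let $N\to\infty$. Otherwise, put $\zeta=M/S$. If $\zeta\le6$, the trivial upper bound $M$ proves Eq. (6). If $\zeta>6$, take $N=\lfloor\zeta\rfloor$. Expression (11) then equals
$$S\Big(\frac{2\zeta}N+\frac{3N}\zeta+\frac3{2N\zeta}\Big)\le S\Big(\frac73+3+\frac1{24}\Big)<6S.\qquad∎$$

### 3.2 Decomposition of the Optimal Cost

We now define the bias. For each state $j$, let
$$v^*(j)=J^*(e_j)-J^*(D\Phi e_j).\tag{12}$$
This is the change in optimal cost caused by aggregating and then disaggregating the known state $j$. Part (a) below says that these $n$ numbers nearly determine the corresponding change at every belief.

**Proposition 5.**

- *(a) For all $b\in B$,*
$$\big|J^*(b)-v^*\cdot b-J^*(D\Phi b)\big|\le12S+2\delta.$$
- *(b) There is a plan whose cost vector $v$ satisfies*
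$$\big|J^*(b)-J^*(b')-v\cdot(b-b')\big|\le12S+\delta,\qquad\text{whenever }\Phi b=\Phi b'.$$

*Proof.* (a) Apply Prop. 4 with
$$\lambda_j=b(j),\qquad b_j=\tfrac12(e_j+D\Phi e_j),\qquad h_j=\tfrac12(e_j-D\Phi e_j).$$
Because $\Phi D$ is the identity, $h_j$ is admissible at $b_j$, and we have $a_{b_j}=a_{e_j}$ and $a_{\bar b}=a_b$. Hence
$$\Big|a_b\cdot(b-D\Phi b)-\sum_jb(j)\,a_{e_j}\cdot(e_j-D\Phi e_j)\Big|\le12S.$$
By Eq. (5), the first term is within $\delta$ of $J^*(b)-J^*(D\Phi b)$, and the sum is within $\delta$ of $v^*\cdot b$.

(b) Take finitely many ordered pairs of beliefs, each pair lying in one fiber. Write them as $(b_t+h_t,\,b_t-h_t)$, so that $h_t$ is admissible at $b_t$. For any probabilities $\lambda_t$, Prop. 4 and Eq. (5) show that $v=a_{\bar b}$ satisfies
$$\sum_t\lambda_t\big[J^*(b_t+h_t)-J^*(b_t-h_t)-2v\cdot h_t\big]\le12S+\delta.$$
By the minimax theorem, one $v\in\mathcal A$ makes every bracket at most $12S+\delta$. By compactness of $\mathcal A$, one $v$ does so for all ordered pairs simultaneously. ∎

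Part (b) uses only that the rows $\{\phi_{jy}\}$ are distributions, and does not involve $D$. Any $k-1$ linear functions of the belief have the same fibers as some such $\Phi$, as one sees by mapping their range affinely into the simplex $Q$. Thus part (b) also holds for arbitrary linear compressions of the belief, with the supremum in Eq. (3) taken over nonempty fibers.

### 3.3 The Error Bound

**Proposition 6.** *For all disaggregation probabilities, all grids of mesh $\gamma$, and all $v\in\Re^n$,*
$$\|\tilde J_v-J^*\|\le M\big(14S+M\gamma+2\|v-v^*\|\big).$$
*In particular,*
$$\|\tilde J_{v^*}-J^*\|\le\frac{14\sqrt{\delta\log_2(8k)}}{(1-\alpha)^{3/2}}+\frac\gamma{(1-\alpha)^2}.\tag{13}$$
*For partition features, these bounds also hold with $v^\circ(j)=J^*(e_j)$ in place of $v^*$ and $2\gamma$ in place of $\gamma$.*

*Proof.* Let $W^*(b)=J^*(b)-v^*\cdot b$. For every $q\in Q$,
$$W^*(Dq)-J^*(Dq)=\sum_xq(x)\Big[J^*(d_x)-\sum_id_{xi}J^*(e_i)\Big].$$
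Each bracket lies in $[0,\delta]$ by concavity and Prop. 2(a). Together with Prop. 5(a) and Eq. (2), this shows that whenever $\psi_{(\Phi b)\tilde q}>0$,
$$|W^*(b)-W^*(D\tilde q)|\le12S+3\delta+M\gamma\le14S+M\gamma.$$
Replacing $v^*$ by $v$ adds at most $2\|v-v^*\|$ to the left side. The first two claims now follow from Prop. 1.

For partition features, $(v^\circ-v^*)\cdot b=\sum_x(\Phi b)(x)J^*(d_x)$. The values of this function at $b$ and $D\tilde q$ differ by at most $M\gamma$, which proves the last claim. ∎

By Props. 2(b) and 6, *some linear bias makes aggregation converge uniformly to $J^*$ as $\gamma\to0$ if and only if $\delta=0$*. The one-step lookahead policy based on $\tilde J_v$ loses at most $2\alpha M\|\tilde J_v-J^*\|$ [Ber12], so its loss then tends to zero as well.

The bias $v^*$ also retains the guarantee of [LHB25] up to a constant. Indeed, $\|v^*\|\le\epsilon$ by Eq. (12), so Prop. 1 gives $\|\tilde J_{v^*}-J^*\|\le3\epsilon/(1-\alpha)$.

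**Example 3.1.** In Example 1.1 with uniform disaggregation, $v^*(x,s)=s/3-1/6$. The bound of [LHB25] for standard aggregation is at least $M/3$ on every grid, whereas Eq. (13) gives the bound $M^2\gamma$.

## 4 Tightness of the Error Bounds

One might hope to remove the square root, the logarithm, or a factor $M$ from Eq. (13) by a better choice of $v$ and $d$. In this section, we show that none of this is possible. We use a forecasting problem in which the discarded variable has a first-order effect on the cost, but only a second-order effect on the regret.

**Example 4.1 (Forecasting with Attrition).** Let $k\ge5$, $\kappa=k-3$, $\eta\in(0,1/2]$, and $\theta=\alpha\eta M$. Let $\Pi$ be the set of distributions $\pi$ over $\{1,\dots,\kappa\}$ with all $\pi_x\ge\kappa^{-2}$, and let
$$L(\pi,x)=\frac{\ln(1/\pi_x)}{4\ln\kappa}\in[0,\tfrac12].$$
Choose a finite set $\Pi_0\subset\Pi$ that contains the extreme points of $\Pi$ and approximates each vector $L(\pi,\cdot)$, $\pi\in\Pi$, within $\eta^2/(8\ln\kappa)$ in the maximum norm.

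The states are the pairs $(x,s)$ with $x\in\{1,\dots,\kappa\}$ and $s\in\{0,1\}$, together with three absorbing states $A_0,A_1,A_2$. The feature state of $(x,s)$ is $x$, and each absorbing state is its own feature state. There is a single, uninformative observation. The controls are the pairs $(\pi,\sigma)\in\Pi_0\times\Sigma$, where either $\Sigma=\{0\}$, or $\Sigma=\{0,1\}$ and $\theta\le1$.

From $(x,s)$, the system moves with probability $\eta s$ to $A_2$, at no cost. Otherwise it moves to $(x,\sigma)$, at cost $(1+\theta\sigma)L(\pi,x)$. The stage costs at $A_0$, $A_1$, and $A_2$ are $\sigma$, $1-\sigma$, and $0$, respectively. All costs lie in $[0,1]$.

To describe the optimal cost of this example, define for $w\in\Re^\kappa$, $w\ge0$,
$$c(w)=\min_{\pi\in\Pi_0}\sum_xw_xL(\pi,x).$$
At every unit vector, $c$ has the same value $c_0\le\ln(4/3)/(4\ln2)\le1/8$. At the uniform distribution, it is at least $1/4$ by Jensen's inequality. Hence its gap $\Gamma$ for the uniform mixture of the unit vectors satisfies
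$$\Gamma\ge1/8.\tag{14}$$

**Proposition 7.** *In Example 4.1, let $w_x=b(x,0)+(1-\eta)b(x,1)$. Then*
$$J^*(b)=M\Big[c(w)+\min_{\sigma\in\Sigma}b(A_{1-\sigma})\Big],\tag{15}$$
*and the regret satisfies $\delta\le M\eta^2/(4\ln\kappa)$.*

*Proof.* Under control $(\pi,\sigma)$, the vector $w$ changes to $(1-\eta\sigma)w$, while $b(A_0)$ and $b(A_1)$ are unchanged. The expected stage cost, minimized over $\pi$, is $(1+\theta\sigma)c(w)+b(A_{1-\sigma})$. Since
$$1+\theta\sigma+\alpha M(1-\eta\sigma)=1+\alpha M=M,$$
the right side of Eq. (15) is a fixed point of $T$.

The second term in Eq. (15) is constant on fibers. By Prop. 2(a), it thus suffices to bound the gaps of $c(w)$ within a fiber $B_q$. We may assume that $\sum_{x=1}^\kappa q(x)>0$, since otherwise $w=0$. Write $|w|=\sum_xw_x$ and $\mathcal H(w)=\sum_xw_x\ln(|w|/w_x)$, and let $\mathrm{KL}$ denote relative entropy. Then
$$4\ln\kappa\,\min_{\pi\in\Pi}\sum_xw_xL(\pi,x)=\mathcal H(w)+|w|\min_{\pi\in\Pi}\mathrm{KL}\big(w/|w|\ \big\|\ \pi\big).$$
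The last term is convex in $w$, because relative entropy is jointly convex, $\Pi$ is convex, and the perspective of a convex function is convex. Its gaps are therefore nonpositive. Restricting $\pi$ to $\Pi_0$ raises the left side by between $0$ and $\eta^2/2$. Thus every gap of $(4\ln\kappa)\,c$ is at most the corresponding gap of $\mathcal H$ plus $\eta^2/2$.

On $B_q$, we have $w_x=q(x)y_x$ with $y_x\in[1-\eta,1]$. Let $\hat q$ be $q$ conditioned on $\{1,\dots,\kappa\}$, and let $\bar y$ and $\mathrm{Var}(y)$ be the mean and variance of $y_x$ under $\hat q$. With the sum taken over the support of $\hat q$,
$$\mathcal H(w)=\sum_xw_x\ln\frac1{\hat q(x)}-|w|\,\mathrm{KL}\big(w/|w|\ \big\|\ \hat q\big).$$
The first term is linear in $w$. Since relative entropy is at most the chi-squared divergence,
$$0\le|w|\,\mathrm{KL}\big(w/|w|\ \big\|\ \hat q\big)\le\frac{\mathrm{Var}(y)}{\bar y}\le\frac{\eta^2/4}{1-\eta}\le\frac{\eta^2}2.$$
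The gaps of $\mathcal H$ within the fiber are thus at most $\eta^2/2$, and those of $c$ are at most $\eta^2/(4\ln\kappa)$. ∎

**Proposition 8.** *Let $k\ge5$, $\alpha\in(0,1)$, and $\bar\delta>0$, and put $\bar S=\sqrt{\bar\delta M\ln(k-3)}$. For each of the following statements, there is a POMDP with $k$ partition features and regret at most $\bar\delta$ for which it holds.*

- *(a) Every function $J(b)=v\cdot b+f(\Phi b)$ satisfies*
$$\|J-J^*\|\ge\tfrac1{64}\min\{M,\bar S\}.$$
- *(b) For all disaggregation probabilities, every $v\in\Re^n$, and every sequence of grids with mesh tending to zero,*
$$\liminf\|\tilde J_v-J^*\|\ge\tfrac1{384}M\min\{1,\bar S\}.$$

*Proof.* We use Example 4.1 with $\eta\le\bar S/M$, so that $\delta\le\bar\delta$ by Prop. 7.

(a) Take $\Sigma=\{0\}$ and $\eta=\min\{1/2,\bar S/M\}$. For $s=0$ and $s=1$, consider the uniform mixture of the beliefs $e_{(x,s)}$, $x=1,\dots,\kappa$. The two mixtures involve the same feature beliefs, so $J$ has the same gap for both. The gaps of $J^*$ are $M\Gamma$ and $(1-\eta)M\Gamma$. By Eq. (14), $4\|J-J^*\|\ge\eta M/8$, which proves (a).

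(b) If $\alpha<1/2$, then $M<2$ and the claim follows from (a). Assume that $\alpha\ge1/2$, and take $\Sigma=\{0,1\}$ and $\eta=\min\{1,\bar S\}/M$. Then $\eta\le1-\alpha$ and $\eta M/2\le\theta\le1$.

We first identify the limit of $\tilde J_v$. Let
$$\beta_x=1-\eta\,d_{x,(x,1)}\in[\alpha,1],\qquad\nu_x=\alpha\big(v(x,1)-v(x,0)\big).$$
The belief $Dq$ has $w_x=\beta_xq(x)$. Under every control, the next feature belief is $Gq$, where the stochastic linear map $G$ multiplies each $q(x)$ by $\beta_x$ and transfers the lost mass to $A_2$. Equation (1) becomes
$$r_{\tilde q}=C(\tilde q)+\alpha\sum_{\tilde q'}\psi_{(G\tilde q)\tilde q'}r_{\tilde q'},$$
where, for some linear function $C_0$,
$$C(q)=C_0(q)+c(w)+\min\big\{q(A_1),\ \theta c(w)+\nu\cdot w+q(A_0)\big\}.\tag{16}$$

The function $f(q)=\sum_{i\ge0}\alpha^iC(G^iq)$ satisfies $f(q)=C(q)+\alpha f(Gq)$. It is Lipschitz with respect to $\frac12\|\cdot\|_1$, with some constant $K$ that does not depend on the grid. Subtracting the two equations gives $|r^*_{\tilde q}-f(\tilde q)|\le\alpha MK\gamma$ for all $\tilde q$. Hence $\tilde J_v$ converges uniformly to
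$$J^0(b)=v\cdot b+f(\Phi b).$$
Let $\mathcal E=\|J^0-J^*\|$. We must show that $\mathcal E\ge\eta M^2/384$, and we distinguish two cases.

Suppose first that $|\nu_x|\ge2$ for some $x$. Consider the equal mixture of
$$\tfrac12e_{(x,0)}+\tfrac12e_{A_0}\qquad\text{and}\qquad\tfrac12e_{(x,0)}+\tfrac12e_{A_1}.$$
The gap of $J^*$ is $M/4$. On the segment joining these beliefs, $C(G^iq)$ is an affine function plus $\min\{q(A_1),\,y_i+q(A_0)\}$, where
$$y_i=\tfrac12\beta_x^{i+1}(\theta c_0+\nu_x),\qquad|y_i|\ge\tfrac12\alpha^{i+1}.$$
Its gap equals $\max\{0,\frac14-\frac12|y_i|\}$, which is at most $\frac14(1-\alpha^{i+1})$. The gap of $J^0$ is therefore at most
$$\frac M4-\frac\alpha{4(1-\alpha^2)}\le\frac M4-\frac M{12}.$$
Thus $\mathcal E\ge M/24$, which suffices because $\eta M\le1$.

Suppose next that $|\nu_x|<2$ for all $x$. For $\sigma=0$ and $\sigma=1$, consider the uniform mixture of the beliefs
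$$\tfrac14e_{(x,0)}+\tfrac34e_{A_\sigma},\qquad x=1,\dots,\kappa.$$
For both mixtures, the gap of $J^*$ is $\Lambda=M\Gamma/4\ge M/32$. Along the iterates of $G$ from any of these beliefs or their average, we have $|w|\le1/4$, so
$$|\theta c(w)+\nu\cdot w|\le\tfrac58<\tfrac34.$$
The minimum in Eq. (16) is therefore always attained by the first entry when $\sigma=0$, and by the second when $\sigma=1$. The vectors $w$ are the same in the two cases, so the gaps $\Lambda_0$ and $\Lambda_1$ of $J^0$ satisfy $\Lambda_1=(1+\theta)\Lambda_0$. Since $|\Lambda_\sigma-\Lambda|\le2\mathcal E$, we obtain
$$\theta\Lambda=(1+\theta)(\Lambda-\Lambda_0)+(\Lambda_1-\Lambda)\le6\mathcal E.$$
Thus $\mathcal E\ge\theta M/192\ge\eta M^2/384$. ∎

Part (a) shows that Prop. 5 is tight up to a constant factor. Standard aggregation always has error at most $M$, since both $\tilde J_0$ and $J^*$ take values in $[0,M]$. Combining this fact with Eq. (13) and part (b) gives the worst-case order stated in result (ii) of Section 1.

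## 5 Methods for Computing the Bias

The bias (12) is defined through values of $J^*$. In this section, we give one exact method for a special class of problems and two approximate methods for the general case.

### 5.1 Problems Where a Known State Remains Known

A POMDP is *posterior-deterministic* [FGKPV26] if $F(e_i,u,z)$ is a unit vector whenever $\hat p(z\mid e_i,u)>0$. This class contains all problems with deterministic transitions, including the Rocksample problems used in [LHB25].

**Proposition 9.** *In a posterior-deterministic POMDP, the vector $v^\circ$ with components $J^*(e_i)$ is the optimal cost vector of the fully observed problem.*

*Proof.* We have $\sum_z\hat p(z\mid e_i,u)F(e_i,u,z)=\sum_jp_{ij}(u)e_j$, and $J^*$ agrees with $v^\circ\cdot b$ at each of these posteriors. The equation $J^*=TJ^*$ at $e_i$ thus reads
$$v^\circ(i)=\min_{u\in U}\Big[\hat g(e_i,u)+\alpha\sum_jp_{ij}(u)v^\circ(j)\Big].$$
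This is the Bellman equation of the fully observed problem. ∎

For such problems with partition features, the guarantee of Prop. 6 is obtained by solving two Markov decision problems (MDP), one with $n$ states and one with $m$ states.

### 5.2 General Problems

Our first general method uses sparse beliefs over $X$. It is an instance of the interpolation schemes of [Lov91] and [YB04]. What we add is that its error is controlled by the regret.

**Proposition 10.** *For every integer $\rho\ge1$, there is an aggregate problem with at most $n^k(\rho+1)^k$ states whose cost function approximation $\hat J$ satisfies*
$$\|\hat J-J^*\|\le M\delta+\frac{M^2k}{2\rho}.$$
*Hence $v(j)=\hat J(e_j)-\hat J(D\Phi e_j)$ satisfies $\|v-v^*\|\le2M\delta+M^2k/\rho$.*

*Proof.* Let $\hat B$ consist of the beliefs with at most $k$ nonzero components, all of them multiples of $1/\rho$. Write each $b\notin\hat B$ as a mixture of extreme points of its fiber. These have at most $k$ nonzero components, and the gap of $J^*$ for the mixture lies in $[0,\delta]$ by Prop. 2(a).

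For each such extreme point $b'$, the vector $\rho b'$ belongs to the polytope
$$\Big\{y\ \Big|\ \lfloor\rho b'\rfloor\le y\le\lceil\rho b'\rceil,\ \sum_iy_i=\rho\Big\},$$
whose extreme points are integral. Thus $b'$ is a mixture of elements of $\hat B$ within $\ell_1$ distance $k/\rho$ of $b'$.

Use the composition of the two mixtures as belief aggregation probabilities over $\hat B$. By Eq. (2), they interpolate $J^*$ within $\delta+Mk/(2\rho)$. The result follows from Prop. 1, applied with $\mathcal F=X$ and $V=0$. ∎

The mixtures in this proof can be found by linear programming, so for fixed $k$ and $\alpha$ the computation is polynomial in $\rho$ and the size of the model. The bound (13) is informative only when $S\le1$, and then $M\delta\le S/3$. For large $\rho$, the computed bias therefore attains the same order of error as $v^*$. The function $\hat J$ has a better error bound than $\tilde J_v$, but it requires on the order of $(n\rho)^k$ stored values instead of $n+m$.

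Our second method uses Prop. 5 to remove $k$ from the exponent of $n$. For $r\in\Re^m$, let $v_r$ be the optimal cost vector of the MDP with states $X$, transition probabilities $p_{ij}(u)$, and stage costs
$$\hat g(e_i,u)-W_r(e_i)+\alpha\sum_{z\in Z}\hat p(z\mid e_i,u)\,W_r\big(F(e_i,u,z)\big).\tag{17}$$

**Proposition 11.** *Let $\gamma>0$, and let $r$ range over the at most $(1+1/\gamma)^m$ vectors in $[0,M]^m$ whose components are multiples of $M\gamma$. At least one of the functions $J_r(b)=v_r\cdot b+W_r(b)$ satisfies*
$$\|J_r-J^*\|\le3M(14S+2M\gamma).$$

*Proof.* Let $W^*(b)=J^*(b)-v^*\cdot b$, and choose each $r_{\tilde q}$ within $M\gamma$ of $J^*(D\tilde q)$. By Prop. 5(a) and Eq. (2), we have $\|W_r-W^*\|\le\xi$, where $\xi=14S+2M\gamma$.

The equation $J^*=TJ^*$ at the beliefs $e_i$ says that $v^*$ is the optimal cost vector for the stage costs (17) with $W^*$ in place of $W_r$. The two sets of stage costs differ by at most $2\xi$, so $\|v_r-v^*\|\le2M\xi$. Hence $\|J_r-J^*\|\le(2M+1)\xi\le3M\xi$. ∎

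For a given initial belief, the one-step lookahead policies of these candidates can be compared by simulation. The number of candidates is too large for practical use. However, for a uniform grid it depends only on $k$ and the resolution, and each candidate requires the solution of just one MDP with $n$ states.

## 6 Conclusion

We have shown that features that nearly determine an optimal plan also nearly determine the optimal cost, once a linear function of the belief is subtracted. Small regret is thus both necessary and sufficient for accurate aggregation with a linear bias, and we have identified the resulting worst-case error up to absolute constants. For posterior-deterministic problems with partition features, a suitable bias is the optimal cost of the fully observed problem. We do not know whether, for general problems, a bias of comparable quality can be found in time polynomial in both the size of the model and the number $m$ of representative feature beliefs.
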